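# The price of an unknown propensity score in conformal prediction for dose shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Schröder et al. [1] study finite-sample prediction intervals for continuous treatments with an estimated propensity score. They require a bound $M$ on its relative error and leave the tightness of their intervals open. For dose shifts, we determine what such a bound costs and when it can be dropped. We require exact coverage for all outcome distributions and measure length at a regular benchmark. We obtain three results. (1) For an arbitrary class of dose distributions, the optimal excess length is governed by a Hellinger-penalized modulus. Under the $M$-bound alone, it is at least of order $1-1/M$ at every sample size. (2) If the dose is Gaussian with known variance around a completely unknown function of the covariates, no error bound is needed. A closed-form interval is exactly valid, and with an accurate fit its excess length is $(c^*+o(1))n^{-1/3}$. No valid method improves the rate or the explicit constant $c^*$. (3) Rougher dose noise lowers the price, and every exponent between $1/3$ and $1$ occurs.

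## 1 Introduction

Conformal prediction (CP) gives valid intervals for the outcome of an intervention when the propensity score is known. In observational data, the score must be estimated. The approach of [1] assumes that the estimate is within a factor $M$ of the truth (their Assumption 1) and widens the interval accordingly. Their Supplement F.1 asks how tight the resulting intervals are.

*Motivating example:* A physician chooses a target dose from a patient's record by an unknown rule. The delivered dose deviates from the target by an error of known distribution, and only the delivered dose is stored. We want an interval for a new patient's outcome if the dose is raised by $\Delta$. The physician's rule can be learned by regression, but nobody can vouch for a value of $M$.

Two obstacles arise. **Challenge (a):** Errors in the propensity estimate can vary on a scale too fine for any sample to resolve. They then act like hidden confounders. **Challenge (b):** Such errors may show up as overdispersion of the dose residuals, but only weakly. In the Gaussian case, an error of size $\tau$ changes coverage by order $\tau$ and the residual distribution by order $\tau^2$. Errors well below $n^{-1/4}$ are therefore undetectable.

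The optimal price is nevertheless smaller than this detection limit. The reason is that marginal coverage needs a correction that is large enough only on average.

**Our contributions:** (1) We prove lower and upper bounds on the excess length of valid prediction sets for every class of dose distributions (Theorem 4.2). (2) For Gaussian doses, we give an exactly valid interval that needs no error bound, and prove it optimal including the constant (Theorems 4.3 and 4.4). (3) We compute the price under the $M$-bound, an unknown noise scale, and exponential-power noise (Corollary 5.1).

## 2 Related work

**CP with known weights:** Weighted CP [2] is exactly valid under a known covariate shift. It has been applied to binary [3] and continuous [1, 4] treatments. Li [5] identifies the shortest rule that is valid under weighted exchangeability with a known likelihood ratio.

**CP with estimated weights:** Lei and Candès [3] bound the coverage deficit by the unknown weight error. Asymptotic guarantees are given in [6, 7]. Robust methods [8, 9] need a bound on the discrepancy as an input for their finite-sample guarantees. For an unrestricted unknown shift, Yang, Kuchibhotla and Tchetgen Tchetgen [6, Theorem 1] show that exactly valid sets are uninformative.

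**Origins of our tools:** Eckles et al. [10] use noise of known law as a source of randomization in regression discontinuity designs. The $n^{-1/4}$ limit for certifying a regression error is due to K.-C. Li [11]. Hiding latent types in a fine partition is standard in distribution-free lower bounds [e.g., 12]. Hellinger moduli and their duality with linear statistics come from functional estimation [13, 14]. Our change-of-measure inequality is of the kind used for bias–variance lower bounds [15], and our product-form correction follows the idea of e-values [16].

**Research gap:** We know of no earlier result that gives the optimal length of exactly valid sets over a general propensity class. Nor do we know of one that attains oracle length with exact validity when the dose depends on the covariates through an unrestricted unknown function.

## 3 Problem formulation

**Notation:** Fix $\alpha\in(0,1)$, and put $\beta=\alpha(1-\alpha)$ and $N=n+1$. We write $|\hat C|$ for Lebesgue measure and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

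**Setting:** The covariates $X$ lie in a standard Borel space, the dose $A$ in $\mathbb R$, and the outcome $Y$ in a bounded interval $\mathcal Y$. The intervention adds $\Delta>0$ to the dose. An outcome model $\phi$ and a working propensity $\hat\pi(a\mid x)=f_0(a-\hat m(x))$ are fixed, for example by training on separate data. Define
$$R=A-\hat m(X),\qquad w(r)=\frac{f_0(r-\Delta)}{f_0(r)},\qquad W=\int w^2f_0,$$
and assume $W<\infty$.

Our knowledge of the propensity is a set $\mathcal F\ni f_0$ of strictly positive densities. The model $\mathcal P(\mathcal F)$ contains every law $P$ under which the density $f_x$ of $R$ given $X=x$ lies in $\mathcal F$ for all $x$. The measurable map $x\mapsto f_x$, the law of $X$, and the law of $Y$ given $(X,A)$ are otherwise arbitrary.

Under consistency and unconfoundedness, the law $Q$ of $(X,A+\Delta,Y(A+\Delta))$ satisfies
$$\frac{dQ}{dP}=w^*:=\frac{f_X(R-\Delta)}{f_X(R)}.$$
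The weight in [1] is written with the opposite sign of $\Delta$. None of our proofs relies on results of [1].

We observe $n$ i.i.d. points from $P$. An independent test point $(X_N,A_N,Y_N)$ has law $Q$, so $A_N$ is the shifted dose. A procedure is any jointly measurable, possibly randomized set $\hat C\subseteq\mathcal Y$ computed from the sample and $(X_N,A_N)$. It is *valid* if
$$\Pr(Y_N\in\hat C)\ge1-\alpha\qquad\text{for all }P\in\mathcal P(\mathcal F).$$

**Our objective:** We measure length at a benchmark where the fitted models happen to be correct.

**Assumption 1 (benchmark).** Under $P_0$, the law of $X$ is atomless, $R\sim f_0$, and $Y=\phi(X,A)+\xi$, with $X,R,\xi$ independent. The density $g$ of $\xi$ is symmetric and non-increasing on $[0,\infty)$, and $\phi+\operatorname{supp}g\subseteq\mathcal Y$. Near the point $q$ with $\Pr(|\xi|>q)=\alpha$, the density $g$ is $C^1$ and $g'(q)<0$.

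Let $\ell(u)$ be the length of the central interval of $g$-mass $1-u$. The oracle length is $\ell(\alpha)=2q$. The function $\ell$ is $C^2$ near $\alpha$, with
$$\ell_1:=-\ell'(\alpha)=\frac1{g(q)},\qquad \ell_2:=\ell''(\alpha)=\frac{|g'(q)|}{2g(q)^3}.$$
The *price* of $\mathcal F$ is
$$\mathcal E_n(\mathcal F)=\inf_{\hat C\text{ valid}}\mathbb E_0|\hat C|-\ell(\alpha).$$
The infimum includes non-conformal procedures and procedures tailored to $P_0$. Assumption 1 is never used for validity.

## 4 Optimal prediction sets for dose shifts

**Scenarios:** We treat ① an arbitrary class $\mathcal F$, where we obtain rates, and ② Gaussian doses with an arbitrary mean function, where we obtain the exact constant.

**High-level outline:** Both upper bounds use weighted CP with unnormalized weights and a level that depends on the dose residuals. Let $S_i=|Y_i-\phi(X_i,A_i)|$ and $w_i=w(R_i)$. For a symmetric function $L=L(R_1,\dots,R_N)\ge0$, define the interval
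$$\hat C_L=\Big\{y\in\mathcal Y:\ \frac1N\Big[w_N+\sum_{i\le n}w_i\mathbf 1\{S_i\ge|y-\phi(X_N,A_N)|\}\Big]>L\Big\}.$$
Once $L$ is computed, this requires a single sort.

**Lemma 4.1.** *Let $I_i=\mathbf 1\{N^{-1}\sum_{j\le N}w_j\mathbf 1\{S_j\ge S_i\}\le L\}$. Then*
$$\frac1N\sum_{i\le N}w_iI_i\le L,\qquad \Pr(Y_N\notin\hat C_L)=\mathbb E_{P^N}\Big[\frac1N\sum_{i\le N}w_i^*I_i\Big].$$

*Proof.* This is the argument of [2]. For the inequality, apply the definition of $I_i$ to an index of smallest score among those with $I_i=1$. For the identity, change measure from $Q$ to $P$ and use symmetry. ∎

### 4.1 Scenario 1: Arbitrary propensity class

The coverage that can be lost by using $w$ when the true density is $f$ is measured by
$$D(f)=\int\big(f(r-\Delta)-w(r)f(r)\big)_+\,dr\in[0,1].$$
For a finitely supported distribution $G$ on $\mathcal F$, let $f_G=\int f\,dG$ and $\bar D(G)=\int D(f)\,dG$. Define
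$$\omega(t)=\sup_G\big\{\bar D(G)-t\,H^2(f_G,f_0)\big\}\in[0,1].$$
The first term is the harm done by a hidden mixture. The second measures how visible the mixture is.

Let $\gamma_n=N^{-1}\mathbb E\max_{i\le N}w(R_i)$ for i.i.d. $R_i\sim f_0$. For every $j\ge1$, we have $1/N\le\gamma_n\le N^{-1+1/j}\|w\|_{L^j(f_0)}$. If $w$ is bounded, then $\gamma_n\asymp1/n$.

**Theorem 4.2 (Price of a propensity class).** *There are $c,C>0$, depending only on $\alpha$, $g$, $|\mathcal Y|$ and an upper bound on $W$, such that for every $\mathcal F$ and $n\ge1$,*
$$c\{\omega(Cn)+1/n\}\le\mathcal E_n(\mathcal F)\le C\{\omega(cn)+\gamma_n\}.$$

*Proof.* See Supplement B. The lower bound hides $G$ in the covariates and assigns extreme outcomes to the types that $w$ underweights. The upper bound uses minimax duality to find one product-form level that protects against all mixtures. ∎

Consequently, oracle length is asymptotically attainable if and only if $H(f_G,f_0)\to0$ forces $\bar D(G)\to0$.

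### 4.2 Scenario 2: Gaussian doses with an arbitrary mean function

Let $f_0=\mathcal N(0,1)$ and $\mathcal F=\{\mathcal N(b,1):b\in\mathbb R\}$. Thus $A\mid X\sim\mathcal N(m(X),1)$ for an arbitrary measurable $m$, with doses measured in units of the noise standard deviation. Here $w(r)=e^{\Delta r-\Delta^2/2}$.

Put $k=\Delta\sqrt\beta$ and $\kappa=k/\alpha$. Let $\bar R$ be the mean of $R_1,\dots,R_N$, and let $T=\sum_{i\le N}(R_i-\bar R)^2$. For $\tau>\kappa/N$, set $\lambda=\kappa/(N\tau)$ and
$$L_\tau=\alpha\,(1-\lambda)^{-n/2}\exp\Big(\Delta\bar R-\frac{\Delta^2}{2N}-\frac{\kappa\tau}2-\frac{\lambda T}{2(1-\lambda)}\Big).$$
Overdispersed residuals lower this level and so widen the interval.

**Theorem 4.3 (Exact validity without an error bound).** *The interval $\hat C_{L_\tau}$ is valid for every $n$, $\hat m$, $\phi$ and $\tau>\kappa/N$.*

*Proof.* Work under $P^N$, conditionally on $X_1,\dots,X_N$. Let the errors $b_i=m(X_i)-\hat m(X_i)$ have mean $\bar b$ and variance $v=N^{-1}\sum(b_i-\bar b)^2$. Then $\bar R\sim\mathcal N(\bar b,1/N)$ is independent of $T$, which is noncentral chi-squared:
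$$\mathbb E e^{-uT}=(1+2u)^{-n/2}e^{-uNv/(1+2u)}\qquad(u\ge0).\tag{1}$$
Hence
$$\mathbb EL_\tau=\alpha\exp\Big(\Delta\bar b-\kappa\frac{\tau^2+v}{2\tau}\Big)\le\alpha e^{\Delta\bar b-\kappa\sqrt v}.$$

Put $p_i=\mathbb E[w_i^*I_i]\in[0,1]$. Since $w_i=e^{\Delta b_i}w_i^*$, Lemma 4.1 gives $N^{-1}\sum p_ie^{\Delta b_i}\le\mathbb EL_\tau$.

Suppose that the mean $\bar p$ exceeds $\alpha$. The numbers $p_i'=\alpha p_i/\bar p$ lie in $[0,1]$ and have mean $\alpha$, so their variance is at most $\beta$. By Jensen's inequality and Cauchy–Schwarz,
$$\frac1N\sum p_ie^{\Delta b_i}>\frac1N\sum p_i'e^{\Delta b_i}\ge\alpha\exp\Big(\frac{\Delta}{N\alpha}\sum p_i'b_i\Big)\ge\alpha e^{\Delta\bar b-\kappa\sqrt v}.$$
This is a contradiction, so $\bar p\le\alpha$. Average over the covariates and apply Lemma 4.1. ∎

Validity extends to any dose that is a latent target plus $\mathcal N(0,1)$ noise, provided the noise is independent of the target, the covariates and the potential outcomes. To see this, append the target to $X$. This allows unmeasured confounding of the target, and Gaussian noise of any variance $\sigma^2(X)\ge1$.

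We now allow estimation error in the benchmark. Let $P_b$ be $P_0$ with mean dose $\hat m+b$, and define
$$\mathcal E_n^{\mathcal N}(\delta)=\inf_{\hat C\text{ valid}}\ \sup_{\|b\|_{L^2(P_X)}\le\delta,\ \|b\|_\infty\le1}\mathbb E_{P_b}|\hat C|-\ell(\alpha).$$
Validity is still required for all mean functions.

**Theorem 4.4 (Exact price).** *Let $\delta=\delta_n\to0$, and let $\tau>\delta$ solve*
$$\tau(\tau^2-\delta^2)=\frac{\ell_2k}{\ell_1n}.\tag{2}$$
*Then*
$$\mathcal E^{\mathcal N}_n(\delta)=(1+o(1))\,\ell_1k\,\frac{3\tau^2+\delta^2}{4\tau},$$
*and $\hat C_{L_\tau}$ attains this value. In particular, if $\delta=o(n^{-1/3})$,*
$$\mathcal E^{\mathcal N}_n(\delta)\sim\frac34\left(\frac{\ell_1^2\,\ell_2\,\alpha^2(1-\alpha)^2\Delta^4}{n}\right)^{1/3}.$$

*Proof.* See Supplement C. ∎

If $\delta\gg n^{-1/3}$, the price is asymptotic to $\ell_1k\delta$. So $n^{-1/3}$ is the accuracy beyond which a better propensity estimate stops helping.

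## 5 Examples

**Corollary 5.1.**

1. *(Known propensity.) If $\mathcal F=\{f_0\}$, then $c/n\le\mathcal E_n\le C\gamma_n$. For Gaussian $f_0$, this gives $\mathcal E_n=n^{-1+o(1)}$.*
2. *(The error bound of [1].) If $\mathcal F=\{f:1/M\le f/f_0\le M\}$, then*
$$c\,(1-1/M+1/n)\le\mathcal E_n\le C\,(1-1/M+\gamma_n).$$
3. *(Unknown scale.) If $f_0=\mathcal N(0,1)$ and $\mathcal F=\{\mathcal N(b,\sigma^2):b\in\mathbb R,\ \sigma\ge\sigma_0\}$ with $0<\sigma_0<1$, then $\mathcal E_n\asymp1$.*
4. *(Known noise law, arbitrary mean.) If $f_0(r)\propto e^{-|r|^p}$ and $\mathcal F$ consists of all translates of $f_0$, then*
$$\mathcal E_n\asymp\begin{cases}n^{-1},&0<p<1/2,\\ n^{-1/(2p)},&1/2<p<3/2,\\ n^{-1/3},&3/2<p\le2.\end{cases}$$

*Proof.* See Supplement D. ∎

Part 2 limits every possible improvement of the method of [1] for dose shifts with an estimated propensity (their Theorem A.3). For fixed $M>1$, the excess length stays bounded away from zero even if $\hat\pi$ is exactly right. For Gaussian $f_0$, the constants are uniform over $0<\Delta\le1$, so arbitrarily small shifts already incur this price.

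All alternatives in our lower bounds satisfy $\mathbb E[Y\mid X,A]=\phi(X,A)$. The bounds therefore persist even if the mean dose–response curve is known.

## 6 Discussion

**Limitations:** We treat dose shifts and working propensities of location form, and we do not treat hard interventions. Length is evaluated with a correct outcome model and homoscedastic errors. The procedure behind Theorem 4.2 is not in closed form. Attaining the constant in Theorem 4.4 requires tuning $\tau$ with $\delta$ and $\ell_2/\ell_1$.

**Considerations for practical application:** Any $\tau\asymp\delta+n^{-1/3}$ gives the optimal rate, and $\tau$ may be chosen from the training data without affecting coverage. The Gaussian noise scale should be set conservatively, because a lower bound on it suffices for validity.

**Conclusion:** A multiplicative error bound alone forces a permanent excess length. Knowledge of the dose noise can replace that bound, with no restriction on how the dose depends on the covariates. For Gaussian noise, the remaining price is exactly of order $n^{-1/3}$.

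## References

[1] M. Schröder, D. Frauen, J. Schweisthal, K. Hess, V. Melnychuk, S. Feuerriegel. Conformal prediction for causal effects of continuous treatments. *NeurIPS*, 2025. arXiv:2407.03094.

[2] R. Tibshirani, R. Barber, E. Candès, A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

[3] L. Lei, E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.

[4] J. Verhaeghe, J. Jonkers, S. Van Hoecke. Conformal prediction for dose-response models with continuous treatments. arXiv:2409.20412.

[5] Z. Li. Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.

[6] Y. Yang, A. Kuchibhotla, E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. arXiv:2203.01761.

[7] M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

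[8] Y. Jin, Z. Ren, E. Candès. Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *PNAS*, 2023.

[9] M. Cauchois, S. Gupta, A. Ali, J. Duchi. Robust validation: confident predictions even when distributions shift. *JASA*, 2024.

[10] D. Eckles, N. Ignatiadis, S. Wager, H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

[11] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989.

[12] R. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[13] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[14] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

[15] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

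[16] P. Grünwald, R. de Heide, W. Koolen. Safe testing. *JRSS B*, 2024.

[17] K. Fan. Minimax theorems. *PNAS*, 1953.

[18] V. Zolotarev. *One-dimensional stable distributions*. AMS, 1986.

## A Proofs of the supporting lemmas

For any procedure, let $C'=\hat C-\phi(X_N,A_N)$ and $C^*=[-q,q]$. Define
$$z=\int g\,(\mathbf 1_{C'}-\mathbf 1_{C^*}),\qquad s=\int_{C'\triangle C^*}g,\qquad\Lambda=|\hat C|-\ell(\alpha)-\ell_1z.$$
These are functions of the observed data, in which we include the random seed. They satisfy $|z|\le s\le1$.

**Lemma A.1.** *There is $c_0>0$ with $\Lambda\ge c_0s^2$. Moreover, $\Lambda\ge(\ell_2/2-o(1))z^2$ as $z\to0$, uniformly over sets.*

*Proof.* Let $J=|1/g(\xi)-1/g(q)|$ with $\xi\sim g$. Monotonicity of $g$ and $g'(q)<0$ give $\Pr(J\le t)\le C_0t$ for all $t>0$. Hence
$$\Lambda=\int_{C'\triangle C^*}\Big|1-\frac g{g(q)}\Big|\ge\mathbb E_\xi\big[J\,\mathbf 1\{\xi\in C'\triangle C^*\}\big]\ge\int_0^\infty(s-C_0t)_+\,dt=\frac{s^2}{2C_0}.$$
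A set of $g$-mass $1-\alpha+z$ has length at least $\ell(\alpha-z)$. Taylor's theorem gives the second claim. ∎

Let $\chi(\xi)=\mathbf 1\{|\xi|>q\}-\alpha$. For $e\in[0,1]$, the function
$$g_e=g\cdot\big(1+(e-\alpha)\chi/\beta\big)$$
is a symmetric density with mass $e$ outside $C^*$. Since $|\chi|\le1$,
$$\int_{C'}g_{\alpha+\theta}\le1-\alpha-\theta+z+|\theta|s/\beta.\tag{3}$$

Write $\mathbb E_G$ for expectation in the benchmark experiment with the residual density $f_0$ replaced by $f_G$.

**Lemma A.2 (Hidden types).** *Let $G$ put mass $G_j$ on $f_j\in\mathcal F$. Let $e_j:\mathbb R\to[0,1]$ be measurable, with $\sum_jG_jf_j(r)(e_j(r)-\alpha)=0$ for all $r$. Put*
$$\theta(r)=\frac{\sum_jG_jf_j(r-\Delta)(e_j(r)-\alpha)}{f_G(r-\Delta)}.$$
*Every valid procedure satisfies*
$$\mathbb E_Gz\ge\mathbb E_G\theta(R_N)-\beta^{-1}\mathbb E_G\big[|\theta(R_N)|\,s\big].$$

*Proof.* Partition the covariate space into $J$ cells of equal probability, and give the cells i.i.d. types from $G$. In a cell of type $j$, let $R\sim f_j$ and $\xi\mid R=r\sim g_{e_j(r)}$. Every assignment of types defines a law in $\mathcal P(\mathcal F)$. So coverage, averaged over assignments, is at least $1-\alpha$.

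The $N$ covariates fall in distinct cells with probability at least $1-N^2/J$. On that event, their types are i.i.d. and independent of the covariates. Letting $J\to\infty$ shows that coverage is at least $1-\alpha$ when each unit has its own independent latent type.

In that experiment, the constraint on $e_j$ makes the observed data follow the law defining $\mathbb E_G$. Given the observed data, the test error has density $g_{\alpha+\theta(R_N)}$. Now apply (3). ∎

**Lemma A.3 (Length of $\hat C_L$).** *Suppose that $Y=\phi(X,A)+\xi$ with $\xi\sim g$ independent of $(X,A)$. Let $\hat\alpha=\alpha-z$ be the conditional miscoverage of $\hat C_L$. Then $|\hat C_L|=\ell(\hat\alpha)$ whenever $\hat\alpha>0$, and*
$$\mathbb E\big(\hat\alpha-\min(L,1)\big)^2\le C\Big\{\frac{\mathbb Ew_1^2+\mathbb Ew_N}n+(\mathbb Ew_1-1)^2\Big\}.$$

*Proof.* Let $\bar F(t)=\Pr(|\xi|\ge t)$. The variables $V_i=\bar F(S_i)$ are i.i.d. uniform and independent of the residuals. Put
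$$F_n(u)=\frac1N\Big[w_N+\sum_{i\le n}w_i\mathbf 1\{V_i\le u\}\Big].$$
Almost surely, $y\in\hat C_L$ if and only if $F_n(\bar F(|y-\phi(X_N,A_N)|))>L$. Hence $\hat\alpha=\inf\{u\in[0,1]:F_n(u)>L\}$, with $\inf\emptyset=1$. This gives the length formula and
$$|\hat\alpha-\min(L,1)|\le\min\Big\{1,\sup_{u\in[0,1]}|F_n(u)-u|\Big\}.$$
Symmetrization, followed by Doob's $L^2$ inequality along the sorted $V_i$, gives
$$\mathbb E\sup_u\Big(\sum_{i\le n}\big(w_i\mathbf 1\{V_i\le u\}-u\,\mathbb Ew_1\big)\Big)^2\le16\,n\,\mathbb Ew_1^2.$$
Finally, use $\min(1,w_N/N)^2\le w_N/N$ and $|\frac nN\mathbb Ew_1-1|\le|\mathbb Ew_1-1|+\mathbb Ew_1/N$. ∎

## B Proof of Theorem 4.2

### B.1 Lower bound

Fix a valid procedure and let $\mathrm{Ex}=\mathbb E_0|\hat C|-\ell(\alpha)$. Put $\eta=\min\{1,c_0/(2\ell_1)\}$ and $V=\mathbb E_0s^2$. Lemma A.1 gives $\mathrm{Ex}\ge\ell_1(\mathbb E_0z+2\eta V)$.

**Change of measure.** Let $p_0$ be the benchmark density of the observed data. Let $p'$ be another density at Hellinger distance $H_N$ from it. Write
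$$p'-p_0=2\sqrt{p_0}\,(\sqrt{p'}-\sqrt{p_0})+(\sqrt{p'}-\sqrt{p_0})^2.$$
Since $|z+\eta s^2|\le2s\le2$, Cauchy–Schwarz yields
$$\mathbb E'[z+\eta s^2]\le\mathbb E_0z+\eta V+4H_N\sqrt V+2H_N^2\le\mathbb E_0z+2\eta V+6H_N^2/\eta.$$
Therefore
$$\mathrm{Ex}\ge\ell_1\big(\mathbb E'[z+\eta s^2]-6H_N^2/\eta\big).\tag{4}$$

**The alternative.** Fix $G$, and let $H=H(f_G,f_0)$ and $w_G(r)=f_G(r-\Delta)/f_G(r)$. Define
$$B(r)=\{j:f_j(r-\Delta)>w_G(r)f_j(r)\},\qquad\rho(r)=\sum_{j\in B(r)}\frac{G_jf_j(r)}{f_G(r)}.$$
Take $t=2\eta\beta^2\le\beta$ and $e_j(r)=\alpha+t(\mathbf 1\{j\in B(r)\}-\rho(r))$. These functions satisfy the hypotheses of Lemma A.2. They give $0\le\theta\le t$ and $\mathbb E_G\theta=t\bar d$, where
$$\bar d=\sum_jG_j\int\big(f_j(r-\Delta)-w_G(r)f_j(r)\big)_+\,dr.$$
Since $\theta s/\beta\le\eta s^2+t\theta/(4\eta\beta^2)=\eta s^2+\theta/2$, the lemma implies
$$\mathbb E_G[z+\eta s^2]\ge\eta\beta^2\bar d.$$

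**Comparison with $\bar D$.** Subadditivity of the positive part gives
$$\bar D(G)\le\bar d+\int(w_G-w)_+f_G=\bar d+D(f_G).$$
Using $(f_0-f_G)_+\le2\sqrt{f_0}\,|\sqrt{f_0}-\sqrt{f_G}|$ and $W\ge1$, we get
$$D(f_G)\le\int(f_G-f_0)_++\int w\,(f_0-f_G)_+\le3\sqrt W H\le NH^2+\frac{9W}{4N}.$$
Apply (4) with $H_N^2\le NH^2$ and take the supremum over $G$:
$$\mathrm{Ex}\ge\ell_1\eta\beta^2\Big(\omega(C_1N)-\frac{9W}{4N}\Big),\qquad C_1=1+\frac6{\eta^2\beta^2}.\tag{5}$$

**The term $1/n$.** Let $P'$ be $P_0$ with $g$ replaced by $g_{\alpha+t}$, where now $t\in(0,\beta]$ is free. Validity and (3) give $\mathbb E'[z+\eta s^2]\ge t-t^2/(4\eta\beta^2)$. Also, $H_N^2\le n\int(g_{\alpha+t}-g)^2/g=nt^2/\beta$. Taking $t$ to be a small multiple of $1/n$ in (4) gives $\mathrm{Ex}\ge c/n$. Adding a large multiple of this inequality to (5) proves the lower bound.

### B.2 Upper bound

Put $K=2\alpha^{-1}\log(4/\alpha)$, $\nu=n/K$ and $\omega=\omega(\nu/4)$.

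**Dual function.** We use the minimax theorem [17]. If $\Phi$ is concave and upper semicontinuous in an argument ranging over a compact convex set, and convex in an argument ranging over a convex set, then $\max\inf\Phi=\inf\max\Phi$. Apply it to
$$\Phi(\psi,G)=\int\psi\,(f_G-f_0)-\int\psi^2f_0-\bar D(G)/\nu$$
on the weak\* compact set $\{\|\psi\|_\infty\le1/2\}$. The function $\Phi$ is affine in $G$. It is weak\* upper semicontinuous in $\psi$, because $\int\psi^2f_0$ is the supremum of $\int(2\psi u-u^2)f_0$ over bounded $u$.

The choice $\psi=(f_G-f_0)/(2(f_G+f_0))$ gives
$$\Phi\ge\frac14\int\frac{(f_G-f_0)^2}{f_G+f_0}-\frac{\bar D(G)}\nu\ge\frac{H^2(f_G,f_0)}4-\frac{\bar D(G)}\nu\ge-\frac\omega\nu.$$
So a single $\psi$ satisfies $\Phi(\psi,G)\ge-\omega/\nu$ for all $G$. Taking point masses shows that
$$\int\psi^2f_0\le\frac\omega\nu,\qquad\int\psi\,(f-f_0)\ge\frac{D(f)-\omega}\nu\quad(f\in\mathcal F).\tag{6}$$
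Define
$$h=e^{-\omega/\nu}\Big(1-\psi+\int\psi f_0\Big)\in[0,2],\qquad U=\prod_{i\le N}h(R_i),\qquad L=\alpha U\,\mathbf 1\{U\ge1/2\}.$$

**Coverage guarantee.** Fix $P\in\mathcal P(\mathcal F)$, and let $d=\mathbb ED(f_X)=\mathbb E_P(w^*-w)_+$. By (6),
$$\mathbb E_Ph(R)\le e^{-\omega/\nu}\big(1+(\omega-d)/\nu\big)\le e^{-d/\nu}.$$
Lemma 4.1 bounds the miscoverage by $\mathbb E_{P^N}L+d\le\alpha e^{-Kd}+d$. This function of $d$ is convex. It equals $\alpha$ at $0$ and $\alpha^2/4+\alpha/2$ at $\alpha/2$, so it is at most $\alpha$ on $[0,\alpha/2]$.

Now let $d>\alpha/2$. A miss requires $L>0$, and hence $\prod_{i\le n}h(R_i)\ge1/4$. By Markov's inequality, this has probability at most $4e^{-Kd}\le\alpha$.

**Length.** We have $\int hf_0=e^{-\omega/\nu}$ and, by (6), $\int h^2f_0\le1$. A product $U_j$ of $j$ independent factors with residuals from $f_0$ therefore satisfies
$$\mathbb E(U_j-1)^2\le2(1-\mathbb EU_j)\le2j\omega/\nu.\tag{7}$$
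For the shifted test residual,
$$\mathbb E_0(h(R_N)-1)^2\le\int w\,|h-1|\,f_0\le\sqrt{2W\omega/\nu}\le C(\omega+1/n).$$
Also, $|L-\alpha|\le2|U-1|$ and $|U-1|\le2|U_n-1|+|h(R_N)-1|$. Since $\mathbb E_0w_1=1$ and $\mathbb E_0w_1^2=\mathbb E_0w_N=W$, Lemma A.3 gives
$$\mathbb E_0(\hat\alpha-\alpha)^2\le C(\omega+1/n).\tag{8}$$

Next we bound the mean of $\hat\alpha$. Under $P_0^N$, we have $w^*=w$ and the scores are distinct. In decreasing order of score, the indices with $I_i=1$ form the longest initial segment of total weight at most $NL$. Hence
$$\frac1N\sum w_iI_i\ge\min(L,\bar w)-\frac{\max_iw_i}N,\qquad\bar w=\frac1N\sum w_i.$$
Furthermore,
$$\min(L,\bar w)\ge\alpha U-C(U-1)^2-C(\bar w-1)^2.$$
Indeed, if $|U-1|$ and $|\bar w-1|$ are at most $(1-\alpha)/2$, the minimum equals $\alpha U$. Otherwise, the right side is negative for a large $C=C(\alpha)$. Lemma 4.1 and (7) now give
$$\mathbb E_0\hat\alpha\ge\alpha-C(\omega+1/n)-\gamma_n.\tag{9}$$

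Finally, $\ell$ is $C^2$ near $\alpha$ and lengths are bounded, so
$$|\hat C_L|\le\ell(\alpha)-\ell_1(\hat\alpha-\alpha)+C(\hat\alpha-\alpha)^2.$$
Combining this with (8) and (9) proves the upper bound. ∎

## C Proof of Theorem 4.4

Equation (2) implies $\tau\asymp\delta+n^{-1/3}$. In particular, $\tau\to0$, $1/n=O(\tau^3)$ and $\lambda=O(\tau^2)$. All remainders below are uniform in $b$ and in the procedure.

### C.1 Upper bound

Adding a constant to all residuals multiplies the weights and $L_\tau$ by the same factor, which leaves the interval unchanged. We may thus assume $\mathbb Eb(X)=0$, $|b|\le2$ and $\mathbb Eb(X)^2=\delta_0^2\le\delta^2$.

**Moments of the level.** Given the covariates, $R_i\sim\mathcal N(\mu_i,1)$ with $\mu_i=b(X_i)+\Delta\mathbf 1\{i=N\}$. Let $\bar\mu$ and $v$ be the empirical mean and variance of the $\mu_i$. Put $U=L_\tau/\alpha$. For $1\le j\le4$, formula (1) gives
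$$\mathbb EU^j=\big[(1-\lambda)^{j-1}(1+(j-1)\lambda)\big]^{-n/2}\exp\Big(\frac{j(j-1)\Delta^2}{2N}-\frac{j\kappa\tau}2\Big)\,\mathbb Ee^{Z_j},$$
where
$$Z_j=j\Delta\bar\mu-\frac{j\kappa v}{2\tau(1+(j-1)\lambda)}.$$
The $\mu_i$ are independent and bounded. Hence $\mathbb E\bar\mu$ and $\mathbb E\bar\mu^2$ are $O(1/n)$, and
$$\mathbb Ev=\delta_0^2+O(1/n),\qquad\mathbb Ev^2=O(\delta^4+\delta^2/n+n^{-2})=O(\tau^4).$$
Since $Z_j$ is bounded above,
$$\mathbb Ee^{Z_j}=1+\mathbb EZ_j+O(\mathbb EZ_j^2)=1-\frac{j\kappa\delta_0^2}{2\tau}+O(\tau^2).$$
The first factor in $\mathbb EU^j$ equals $\exp\big(\binom j2n\lambda^2/2+O(n\lambda^3)\big)$. Therefore
$$\mathbb EU^j=1-jd_1+\binom j2d_2+O(\tau^2),\qquad d_1=\frac{\kappa(\tau^2+\delta_0^2)}{2\tau},\quad d_2=\frac{\kappa^2}{2n\tau^2}.$$
Taking finite differences in $j$ yields
$$\mathbb E(U-1)=-d_1+O(\tau^2),\qquad\mathbb E(U-1)^2=d_2+O(\tau^2),\qquad\mathbb E(U-1)^4=O(\tau^2).$$

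**Length.** We have $\mathbb Ew_1=\mathbb Ee^{\Delta b(X)}=1+O(\delta^2)$, while $\mathbb Ew_1^2$ and $\mathbb Ew_N$ are bounded. By Lemma A.3, $\hat\alpha-\min(L_\tau,1)$ is $O(\tau^{3/2})$ in $L^2$. The fourth moment bound gives $\mathbb E(L_\tau-1)_+=O(\tau^2)$. Hence, for every fixed $\zeta>0$,
$$\mathbb E(\alpha-\hat\alpha)=\alpha d_1+o(\tau),\qquad\mathbb E(\hat\alpha-\alpha)^2\le\alpha^2d_2+o(\tau),\qquad\Pr(|\hat\alpha-\alpha|>\zeta)=O(\tau^2).$$
Expand $\ell$ to second order on $\{|\hat\alpha-\alpha|\le\zeta\}$ and use boundedness elsewhere. Letting $n\to\infty$ and then $\zeta\to0$ gives
$$\mathbb E|\hat C_{L_\tau}|-\ell(\alpha)\le\ell_1k\frac{\tau^2+\delta^2}{2\tau}+\frac{\ell_2k^2}{4n\tau^2}+o(\tau).$$
Up to this point, we have used only $\tau\asymp\delta+n^{-1/3}$. Under (2), the second term equals $\ell_1k(\tau^2-\delta^2)/(4\tau)$, which gives the claimed value.

### C.2 Lower bound

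Let $B$ equal $-\sqrt{(1-\alpha)/\alpha}$ with probability $\alpha$, and $\sqrt{\alpha/(1-\alpha)}$ otherwise. It has mean $0$ and variance $1$, and its two values differ by $\beta^{-1/2}$. Let $G_t$ be the law of the random density $\mathcal N(tB,1)$, and write $\mathbb E_t=\mathbb E_{G_t}$.

**Reduction to a mixture.** Fix a valid procedure and put $\mathrm{Ex}=\mathbb E_\delta|\hat C|-\ell(\alpha)$. For large $n$, its worst-case excess length is at least $\mathrm{Ex}$. This is immediate if $\delta=0$.

If $\delta>0$, use the partition from Lemma A.2 with $e_j\equiv\alpha$ and cell values $b=\delta'B$, where $\delta'<\delta$. Then $\|b\|_\infty\le1$, and $\|b\|_2\le\delta$ with probability tending to one as the partition is refined. Since lengths are bounded, the worst-case expected length is at least $\mathbb E_{\delta'}|\hat C|$. Now let $\delta'\uparrow\delta$.

We may assume $\mathrm{Ex}\le\ell_1k\tau$, since otherwise there is nothing to prove.

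**The alternative.** Under $G_\tau$, let $\rho(r)=\Pr(B<0\mid R=r)$. Its logit is affine in $r$, with slope $-\tau/\sqrt\beta$ and intercept $\operatorname{logit}\alpha+O(\tau^2)$. Put
$$c(r)=\min\Big\{\frac\alpha{\rho(r)},\frac{1-\alpha}{1-\rho(r)}\Big\}\le1.$$
For the negative and positive types, take $e_-=\alpha+c(1-\rho)$ and $e_+=\alpha-c\rho$. Lemma A.2 applies, with
$$\theta(r)=c(r)\big(\rho(r-\Delta)-\rho(r)\big).$$
We have $0\le\theta\le\Delta\tau/(4\sqrt\beta)$, and $\theta/\tau\to\Delta\sqrt\beta=k$ locally uniformly in $r$. Hence
$$\mathbb E_\tau z\ge k\tau-o(\tau)-C\tau\,\mathbb E_\tau s.\tag{10}$$

**The likelihood ratio.** Let $F(t,r)=f_{G_t}(r)/f_0(r)=\mathbb Ee^{tBr-t^2B^2/2}$. Then $\partial_tF(0,r)=0$ and $\partial_t^2F(0,r)=r^2-1$. For $t\le1$, both $|\partial_t^2F|$ and $1/F$ are at most $Ce^{C|r|}$.

Put $u=f_{G_\tau}/f_{G_\delta}-1$. Since $F(\tau,r)-F(\delta,r)=\int_\delta^\tau\int_0^t\partial_t^2F(t',r)\,dt'\,dt$,
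$$\frac{u(r)}{\tau^2-\delta^2}\to\frac{r^2-1}2,\qquad\frac{|u(r)|}{\tau^2-\delta^2}\le Ce^{C|r|}.$$
The likelihood ratio of the two experiments is
$$\Gamma=\big(1+u(R_N-\Delta)\big)\prod_{i\le n}\big(1+u(R_i)\big).$$
Under $\mathbb E_\delta$, its factors are i.i.d. with mean one. Set $d_3=n(\tau^2-\delta^2)^2/2$, which is $O(\tau)$ by (2). Dominated convergence gives $\mathbb E_\delta\Gamma^j=1+\binom j2d_3+o(d_3)$ for $j\le4$. Therefore
$$\mathbb E_\delta(\Gamma-1)^2=d_3+o(\tau),\qquad\mathbb E_\delta(\Gamma-1)^4=o(\tau).\tag{11}$$

**Conclusion.** Let $V=\mathbb E_\delta s^2$. By (11), $\mathbb E_\tau s\le2\sqrt V$ for large $n$. Since $\mathrm{Ex}=\ell_1\mathbb E_\delta z+\mathbb E_\delta\Lambda$, inequality (10) gives
$$\mathrm{Ex}\ge\ell_1k\tau-o(\tau)-C\tau\sqrt V+\mathbb E_\delta\big[\Lambda-\ell_1(\Gamma-1)z\big].\tag{12}$$
Together with Lemma A.1, (11) and $\mathrm{Ex}\le\ell_1k\tau$, this implies $c_0V\le C\tau+C\sqrt{\tau V}$. So $V=O(\tau)$.

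Fix $\epsilon\in(0,1)$. Choose $\zeta>0$ such that $\Lambda\ge(1-\epsilon)\ell_2z^2/2$ whenever $|z|\le\zeta$. On that event, completing the square gives
$$\Lambda-\ell_1(\Gamma-1)z\ge-\frac{\ell_1^2(\Gamma-1)^2}{2(1-\epsilon)\ell_2}.$$
On the complement, the left side is at least $-\ell_1|\Gamma-1|$. By Hölder's inequality and (11),
$$\mathbb E_\delta\big[|\Gamma-1|\,\mathbf 1\{|z|>\zeta\}\big]\le\|\Gamma-1\|_4\,(V/\zeta^2)^{3/4}=o(\tau).$$
Insert both bounds into (12), let $n\to\infty$, and then let $\epsilon\to0$. Using (2),
$$\mathrm{Ex}\ge\ell_1k\tau-\frac{\ell_1^2\,n(\tau^2-\delta^2)^2}{4\ell_2}-o(\tau)=\ell_1k\,\frac{3\tau^2+\delta^2}{4\tau}-o(\tau).\qquad∎$$

## D Proof of Corollary 5.1

We bound $\omega$ and apply Theorem 4.2.

**Part 1.** Here $\omega=0$.

**Part 2.** Every $f\in\mathcal F$ satisfies $w(r)f(r)\ge M^{-2}f(r-\Delta)$. So $\omega\le1-M^{-2}\le2(1-1/M)$.

For the converse, take a $\pm1$-valued square wave $u$ with $u(r+\Delta)=-u(r)$. By the intermediate value theorem, its phase can be chosen so that $\int uf_0=0$. The two densities $(1\pm(1-1/M)u)f_0$ lie in $\mathcal F$. Their equal mixture has $f_G=f_0$ and $\bar D(G)=1-1/M$. Hence $\omega(t)\ge1-1/M$ for all $t$.

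**Part 3.** The density $f_0$ is the mixture of $\mathcal N(b,\sigma_0^2)$ over $b\sim\mathcal N(0,1-\sigma_0^2)$. Each component has $D>0$, because its true weight exceeds $w$ on a half-line. By Fatou's lemma, $D$ is lower semicontinuous in $b$.

Take finitely supported mixing laws converging weakly to $\mathcal N(0,1-\sigma_0^2)$. Along them, $H(f_G,f_0)\to0$ by Scheffé's lemma, while $\liminf\bar D(G)>0$. Thus $\inf_t\omega(t)>0$.

**Part 4.** Identify $f_0(\cdot-b)$ with $b$, and put $\varphi(r)=\log w(r)=|r|^p-|r-\Delta|^p$. The weight is bounded for $p\le1$ and has all moments for $p\le2$. So $\gamma_n$ is at most of the claimed order. We have
$$D(b)=\int f_0(r-\Delta)\big(1-e^{\varphi(r+b)-\varphi(r)}\big)_+\,dr.$$
Since $\sup_{|b|\le1}\int f_0(r-\Delta)|\varphi'(r+b)|\,dr<\infty$, we get $D(b)\le C\min(1,|b|)$. Since $\varphi'>0$ on $(0,\Delta)$, we get $D(-\epsilon)\ge c\epsilon$ for small $\epsilon>0$.

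*Lower bound.* Let $G$ be uniform on $\{-\epsilon,\epsilon\}$. Then $|f_G-f_0|\le C\epsilon^p$ on $|r|\le2\epsilon$. By Taylor's theorem, $|f_G-f_0|\le C\epsilon^2|r|^{p-2}$ on $2\epsilon<|r|\le1$, and the region $|r|>1$ contributes $O(\epsilon^4)$ to $\int(f_G-f_0)^2/f_0$. For $p\ne3/2$, it follows that
$$H^2(f_G,f_0)\le C(\epsilon^{2p+1}+\epsilon^4).$$
Optimizing over $\epsilon$ gives $\omega(t)\ge c\,t^{-1/\min(2p,3)}$ for $t\ge1$. For $p<1/2$, use the term $1/n$ in Theorem 4.2 instead.

*Upper bound.* Fix any $G$, put $H=H(f_G,f_0)$, and let hats denote Fourier transforms. The function $\hat f_0$ is a multiple of a symmetric $p$-stable density. It is therefore continuous and positive, and for $p<2$ it satisfies $\hat f_0(x)\ge cx^{-1-p}$ on $x\ge1$ [18]. Moreover,
$$\int(1-\cos xb)\,dG(b)\le\frac{|\hat f_0(x)-\hat f_G(x)|}{\hat f_0(x)}.\tag{13}$$
Let $0<\epsilon\le1/2$.

For $p>3/2$, use
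$$\min(1,|b|)\le\epsilon+\frac{\min(1,b^2)}\epsilon\le\epsilon+\frac C\epsilon\int_0^1(1-\cos xb)\,dx.$$
Since $|\hat f_0-\hat f_G|\le2H$, inequality (13) gives $\bar D(G)\le C(\epsilon+H/\epsilon)$. Hence $\omega(t)\le C(\epsilon+1/(t\epsilon^2))$, which is $O(t^{-1/3})$ for $\epsilon\asymp t^{-1/3}$.

For $p<3/2$, use
$$\min(1,|b|)\le2\epsilon+C\int_1^{1/\epsilon}\frac{1-\cos xb}{x^2}\,dx.$$
To verify this, integrate over $[1/|b|,2/|b|]$ if $2\epsilon\le|b|\le1$, and over $[1,2]$ if $|b|>1$.

Both $f_0$ and $f_G$ are bounded by $\|f_0\|_\infty$, so Plancherel's theorem gives $\|\hat f_0-\hat f_G\|_2\le CH$. By (13) and Cauchy–Schwarz,
$$\bar D(G)\le C\epsilon+CH\Big(\int_1^{1/\epsilon}x^{2p-2}\,dx\Big)^{1/2}.$$
For $p\ne1/2$, this yields $\omega(t)\le C\big(\epsilon+\max(1,\epsilon^{1-2p})/t\big)$. Take $\epsilon\asymp t^{-1/(2p)}$ if $p>1/2$, and $\epsilon\asymp1/t$ if $p<1/2$. ∎
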